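# One-Bit Covariance Reconstruction with Order-Optimal Thresholds: Fisher Information and Finite-Sample Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Huang, Ramírez, Qian and So expressed the asymptotic mean squared error of two-channel one-bit covariance recovery through the Fisher information of a given threshold sequence, and left the choice of thresholds open. We solve this design problem for every number of channels $M$ and every positive definite covariance matrix, up to factors that depend only on $M$. The best attainable Fisher information is an explicit weighted sum of the unquantized information of all sub-arrays with at most four channels, and four cannot be replaced by three. Known Gaussian thresholds whose covariance matches that of the signal attain it in all parameter directions at once. We give an estimator whose error matrix is locally minimax at every sample size. Over matrices with spectrum in $[1/\kappa,1]$, the minimax truncated relative squared error from $N$ snapshots, with feedback allowed, is of order $\min\{1,\kappa^{\min(M-1,4)/2}/N\}$.

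## I. Introduction

One-bit analog-to-digital converters are attractive in arrays and radar because a comparator is cheap and uses little power. Many algorithms in these fields need the covariance matrix of the analog signal, which must then be recovered from signs.

With zero thresholds, the arcsine law [2] recovers the correlations but not the variances. Liu and Lin [3] recovered the scale with a constant non-zero threshold, and Eamaz *et al.* [4] used random thresholds. Xiao *et al.* [1] showed that different entries of the matrix favour different thresholds. They proposed known time-varying thresholds with a maximum likelihood estimator (MLE), and identified its asymptotic mean squared error (MSE) with the inverse Fisher information matrix (FIM).

That result evaluates a given threshold sequence on two channels. It does not say which sequence to use, what the best one achieves, or what happens at finite sample size. Finite-sample guarantees are available in operator norm [5]–[8]. However, beamforming and whitening depend on the small eigenvalues of the covariance matrix, which that norm does not resolve at high signal-to-noise ratio.

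The contributions of this paper are the following.

1. We determine the best FIM over all thresholds, for every covariance matrix and in every parameter direction (Theorem 1).
2. We construct an estimator that attains the corresponding MSE matrix at every sample size. A matching lower bound covers biased estimators and thresholds chosen by feedback (Theorem 2).
3. We remove the need for an initial guess and find the minimax dependence on the condition number, without logarithmic factors (Theorem 3).

All optimality statements hold up to factors depending only on $M$. We do not optimize these factors, so the results concern arrays of fixed size and arbitrary conditioning.

Section II gives the model and earlier results. Section III analyzes arbitrary thresholds, Section IV presents the recovery scheme, and Section V works out two examples. The longer proofs are in the appendices.

### Notation

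We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $M$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The principal submatrix on an index set $S$ is $\Sigma_S$, and $\Sigma_{-k}$ omits index $k$. The coordinate vectors are $e_i$. For $\Sigma\succ0$ and symmetric $H$, the relative norm is
$$\|H\|_\Sigma=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F .$$
It is non-increasing in $\Sigma$ in the semidefinite order, and
$$|a^THb|\le\|H\|_\Sigma\,(a^T\Sigma a)^{1/2}(b^T\Sigma b)^{1/2}.\tag{1}$$
Finally, $\mathcal B(\Gamma)=\{\Sigma:\Gamma/4\preceq\Sigma\preceq4\Gamma\}$.

## II. Preliminaries

### A. Problem Formulation

Let $y(1),\dots,y(N)$ be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^M$, with $M\ge2$ and $\Sigma\succ0$. We observe
$$x(t)=\operatorname{sign}(y(t)-v(t)).$$
A *scheme* chooses $v(t)$ as a function of $x(1),\dots,x(t-1)$ and a random seed independent of the signal. It then estimates $\Sigma$ from the bits and the seed. The vector of distinct entries of $\Sigma$ is denoted by $\theta$.

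For a fixed threshold $v$, let $p_s=\Pr\{x=s\}$. Let $\dot p_s$ be its derivative along $\Sigma+\tau H$ at $\tau=0$. The FIM of one snapshot is the quadratic form
$$F_{\Sigma,v}(H)=\sum_{s\in\{\pm1\}^M}\frac{\dot p_s^{\,2}}{p_s}.$$
Its unquantized counterpart is $\frac12\|H\|_\Sigma^2$.

### B. Deterministic Thresholds

The main result of [1] is that, for $M=2$ and a given threshold sequence, the MSE matrix of the MLE is asymptotically the inverse of the matrix of $\sum_tF_{\Sigma,v(t)}$. Larger arrays are treated pair by pair. For zero thresholds, Stein [9] bounds the FIM of larger arrays from below using moments of the bits. Cheng and Chen [8] obtain operator-norm rates for Toeplitz matrices with a fixed threshold. These rates are minimax near white noise, and their analysis keeps correlations away from $\pm1$.

### C. Random Thresholds

Dirksen, Maly and Rauhut [5], Dirksen and Maly [6], and Chen and Ng [7] use dithering and two bits per entry. For fixed $M$ and $\Sigma\preceq I$, they obtain squared operator-norm error $1/N$ up to logarithms. If also $\Sigma\succeq I/\kappa$, this gives squared relative error $\kappa^2/N$ up to logarithms. It is also shown in [5] that, with known variances, the arcsine estimator benefits from strong correlations. We know of no earlier characterization of the optimal one-bit information that is uniform over all covariance matrices.

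## III. Performance Analysis of Arbitrary Thresholds

### A. The Optimal Fisher Information

For a positive definite matrix of any size, define
$$w(\Sigma)=\Big(\det\Sigma\,\prod_i(\Sigma^{-1})_{ii}\Big)^{-1/2},\qquad J(\Sigma,H)=w(\Sigma)\,\|H\|_\Sigma^2 .$$
Thus $w^2$ is the determinant of the precision matrix rescaled to unit diagonal. For one channel $w=1$, and for two channels with correlation $\rho$ it is $\sqrt{1-\rho^2}$. Put
$$G_\Sigma(H)=\sum_{1\le|S|\le4}w(\Sigma_S)\,\|H_S\|_{\Sigma_S}^2 .\tag{2}$$
Each factor in (2) changes by a bounded ratio within $\mathcal B(\Gamma)$, so
$$G_\Sigma\asymp G_\Gamma\qquad\text{for }\Sigma\in\mathcal B(\Gamma).\tag{3}$$

**Theorem 1.** *Let $\Sigma\succ0$ and let $H$ be symmetric.*

*(a) For every $v\in\mathbb R^M$, $\;F_{\Sigma,v}(H)\lesssim G_\Sigma(H)$.*

*(b) If $v\sim\mathcal N(0,\Gamma)$ and $\Sigma\in\mathcal B(\Gamma)$, then $\mathbb E_vF_{\Sigma,v}(H)\gtrsim G_\Sigma(H)$.*

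Hence $\sup_vF_{\Sigma,v}(H)\asymp G_\Sigma(H)$. The law in (b) does not depend on $H$. The conflict between parameters observed in [1] therefore costs only a bounded factor, however unequal the variances and however strong the correlations.

Part (b) is proved in Appendix D. We now prove part (a).

### B. Upper Bound on the Information

For a sub-array $S$ and a pattern $s\in\{\pm1\}^S$, let $p_{S,s}=\Pr\{x_S=s\}$ and $\iota(S,s)=\dot p_{S,s}^{\,2}/p_{S,s}$. Call $(S,s)$ *minimal* if no change of a single sign lowers its probability.

**Lemma 1.** *If $(S,s)$ is minimal and $m=|S|\ge1$, there is a diagonal $D\succ0$ such that*
$$\iota(S,s)\le4m^2e^m\,J(\Sigma_S+D,H_S).$$

*Proof.* See Appendix A.

**Lemma 2.** *For matrices of any size up to $M$, $\;J(\Sigma,H)\lesssim G_\Sigma(H)$.*

*Proof.* See Appendix B.

**Lemma 3.** *For every diagonal $D\succeq0$, $\;G_{\Sigma+D}(H)\lesssim G_\Sigma(H)$.*

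*Proof.* See Appendix C.

*Proof of Theorem 1(a).* For a minimal pair, the three lemmas give
$$\iota(S,s)\lesssim J(\Sigma_S+D,H_S)\lesssim G_{\Sigma_S+D}(H_S)\lesssim G_{\Sigma_S}(H_S)\le G_\Sigma(H).$$
For empty $S$ we have $\iota=0$.

Now let $(S,s)$ be non-minimal, with probability $p$. Changing some sign $i$ gives a pattern of probability $p'<p$. Deleting channel $i$ gives a pattern of probability $p''=p+p'\le2p$. Since $\dot p=\dot p''-\dot p'$,
$$\frac{\dot p^{\,2}}{p}\le4\,\frac{(\dot p'')^2}{p''}+2\,\frac{(\dot p')^2}{p'} .$$
Order the $3^M$ pairs first by $|S|$ and then by probability. Both pairs on the right precede $(S,s)$, so induction gives $\iota\lesssim G_\Sigma(H)$ for all pairs. Summing over the $2^M$ full patterns proves the claim. ∎

## IV. Proposed Covariance Recovery Scheme

Suppose first that a reference matrix $\Gamma$ with $\Sigma\in\mathcal B(\Gamma)$ is known. Section IV-D removes this assumption. Draw $v(1),\dots,v(N)$ independently from $\mathcal N(0,\Gamma)$ before sampling. As in [1], the estimator uses the realized values of the thresholds.

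### A. Sub-Array Estimates

Fix $S$ with $m=|S|\le4$, and define the unit vectors
$$b_i=\Gamma_S^{-1/2}e_i\big/\sqrt{(\Gamma_S^{-1})_{ii}},\qquad i\in S .$$
Choose signs $s$ that maximize $\|\sum_is_ib_i\|$, as in Bang's solution of the plank problem [10]. This choice makes the event $x_S=s$ have probability $O(w(\Gamma_S))$.

Let $\phi$ be the standard normal density on $\mathbb R^m$ and let $\mathcal D=\prod_{i\in S}(s_ib_i^T\nabla)$. The scalar function $h_0=\mathcal D\phi/\phi$ and the matrix function $h_2=-\mathcal D\nabla^2\phi/\phi$ are polynomials of degree at most six, where $\nabla^2$ denotes the Hessian. With $\xi(t)=\Gamma_S^{-1/2}v_S(t)$, compute
$$(\hat\nu,\hat W)=\frac1{N\,w(\Gamma_S)}\sum_{t:\;x_S(t)=s}\big(h_0(\xi(t)),\,h_2(\xi(t))\big).\tag{4}$$
Form $\hat W/\max\{\hat\nu,(10\pi)^{-m/2}\}$, clip its eigenvalues to $[1/5,4/5]$, and call the result $Z$. The estimate of $\Sigma_S$ is
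$$\tilde\Sigma^{S}=\Gamma_S^{1/2}(Z^{-1}-I)\,\Gamma_S^{1/2}.$$

**Lemma 4.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $\Sigma\in\mathcal B(\Gamma)$,*
$$w(\Gamma_S)\,\mathbb E\|\tilde\Sigma^S-\Sigma_S\|_{\Gamma_S}^2\le C/N .$$

*Proof.* See Appendix D.

### B. Joint Estimate

The sub-array estimates are combined by the convex least-squares problem
$$\hat\Sigma=\arg\min_{\Sigma'\in\mathcal B(\Gamma)}\sum_{1\le|S|\le4}w(\Gamma_S)\,\|\Sigma'_S-\tilde\Sigma^S\|_{\Gamma_S}^2 .\tag{5}$$
Combining low-dimensional margins is the idea behind composite likelihood [11]. Here no orthant probability needs to be evaluated.

### C. Performance Analysis of the Estimator

Let $Q$ be the matrix, in the coordinates $\theta$, of the quadratic form
$$H\mapsto N\,G_\Gamma(H)+\|H\|_\Gamma^2 .$$

**Theorem 2.** *There are $c_M,C_M>0$ such that the following hold for every $\Gamma\succ0$ and $N\ge1$.*

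*(a) For every $\Sigma\in\mathcal B(\Gamma)$, the estimator (5) satisfies*
$$\mathbb E\,G_\Gamma(\hat\Sigma-\Sigma)\le C_M/N,\qquad\mathbb E\big[(\hat\theta-\theta)(\hat\theta-\theta)^T\big]\preceq C_M\,Q^{-1}.$$

*(b) For every scheme and every vector $a$,*
$$\sup_{\Sigma\in\mathcal B(\Gamma)}\mathbb E\,(a^T\hat\theta-a^T\theta)^2\ge c_M\,a^TQ^{-1}a .$$

*Proof.* See Appendix E.

Thus a single estimator without feedback is locally minimax for all linear functions of $\Sigma$ at once. Neither bound requires $N$ to be large.

### D. Unknown Reference Matrix

For $\kappa\ge2$, put
$$\mathcal C_\kappa=\{\Sigma:I/\kappa\preceq\Sigma\preceq I\},\qquad\alpha=\tfrac12\min\{M-1,4\}.$$
We learn the reference matrix in stages. This follows the recursive preconditioning of Kamath *et al.* [12] in private estimation. Threshold refinement for one-bit mean estimation appears in [13].

Let $L=\lceil\log_2\kappa\rceil+1$. Set $\delta_k=2^{-k}$ for $k<L$, $\delta_L=0$, and $\Gamma_0=I$. Stage $k=0,\dots,L$ uses
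$$N_k=\big\lfloor(1-2^{-\alpha/2})\,2^{-\alpha(L-k)/2}N\big\rfloor$$
new snapshots. It applies thresholds $v(t)-n(t)$, where $v(t)\sim\mathcal N(0,\Gamma_k)$ and $n(t)\sim\mathcal N(0,\delta_kI)$ are independent. The bits are then those of a signal with covariance $\Sigma+\delta_kI$ compared with $v(t)$. Applying (5) with reference $\Gamma_k$ gives $\Gamma_{k+1}$. The output is $\hat\Sigma=\Gamma_{L+1}$, or $I$ if some $N_k$ is zero.

**Theorem 3.** *For all $N\ge1$ and $\kappa\ge2$,*
$$\inf_{\text{schemes}}\ \sup_{\Sigma\in\mathcal C_\kappa}\mathbb E\min\{1,\|\hat\Sigma-\Sigma\|_\Sigma^2\}\asymp\min\Big\{1,\frac{\kappa^{\alpha}}N\Big\},$$
*and the scheme above attains this order. Moreover, if $N\ge C_M\kappa^\alpha$, then for each $\Sigma\in\mathcal C_\kappa$ there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim\kappa^\alpha/N$ and*
$$\mathbb E\big[G_\Sigma(\hat\Sigma-\Sigma)\,1_{\mathcal E}\big]\lesssim1/N .$$

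*Proof.* See Appendix F.

The cost of ill-conditioning is therefore as follows.

| Channels $M$ | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|
| Factor multiplying $1/N$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{3/2}$ | $\kappa^2$ |

For $M\le4$ this improves by a power of $\kappa$ on the bound implied by [5]–[7]. For $M\ge5$ it shows that $\kappa^2$ is unavoidable, even with feedback. By contrast, the relative error of the unquantized sample covariance does not depend on $\kappa$.

### E. Complex-Valued and Multi-Bit Cases

For complex data, stack the real and imaginary parts into $2M$ real channels. Theorem 1 holds for each $H$ separately, so it also applies within submodels such as circular or Toeplitz covariances.

Theorem 1(a) remains true with $q$ comparators per channel, with a constant depending on $M$ and $q$. To see this, make $q$ copies of each channel, add independent noise of variance $\eta^2$ to each copy, and apply the theorem to the $qM$ channels. Now let $\eta\to0$.

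By dominated convergence, the pattern probabilities and their derivatives tend to those of the noiseless system. The noiseless information is therefore at most the lower limit of the noisy information.

If a sub-array contains two copies of one channel, its weight tends to zero by (8) in Appendix B. Its relative norm is at most $\|H\|_\Sigma$, by data processing for the unquantized information. All other terms tend to terms of (2), each occurring at most $q^4$ times. This proves the claim.

The lower bounds in Theorems 2 and 3 use the quantizer only through Theorem 1(a). They therefore hold for any fixed number of thresholds per entry.

## V. Examples

### A. Noise Power in the Presence of Strong Sources

Let $\Sigma=AA^T+\epsilon^2I$, where $A$ is a fixed real $M\times K$ matrix, $1\le K<M$, and any $K$ rows of $A$ are linearly independent. Take $H=\epsilon^2I$, the derivative with respect to the logarithm of the noise power. We let $\epsilon\to0$ and allow constants to depend on $A$.

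If $|S|\le K$, then $\Sigma_S$ has a nonsingular limit and its term in (2) is of order $\epsilon^4$. If $|S|>K$, then $\det\Sigma_S\asymp\epsilon^{2(|S|-K)}$ and $(\Sigma_S^{-1})_{ii}\asymp\epsilon^{-2}$. In that case $w(\Sigma_S)\asymp\epsilon^K$ and $\|H_S\|_{\Sigma_S}\asymp1$. Hence
$$\sup_vF_{\Sigma,v}(H)\asymp\epsilon^{\min\{K,4\}}.$$
For $K=3$ the information is of order $\epsilon^3$, while the terms with $|S|\le3$ sum to order $\epsilon^4$. So the number four in (2) cannot be lowered.

### B. Positive Thresholds

Suppose that all thresholds are at least some $v_0>0$, as in the time-varying schedule simulated in [1]. Take $M=2$, $\kappa\ge4$, variances $1/2$, and $\sigma_{12}=-1/2+\lambda$ with $\lambda\in\{1/\kappa,2/\kappa\}$. Both matrices lie in $\mathcal C_\kappa$, and their relative distance is at least $1/2$.

The variance of $y_1+y_2$ is at most $4/\kappa$, so $p_{(+,+)}\le\frac12e^{-v_0^2\kappa/2}$ under both matrices. The marginals agree, so all four pattern probabilities change by the same amount up to sign. The total variation distance between the two laws of the data is therefore at most $Ne^{-v_0^2\kappa/2}$.

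With such thresholds, every estimator needs a number of snapshots exponential in $\kappa$ to reach a small constant relative error. The scheme of Theorem 3 needs order $\sqrt\kappa$.

## VI. Conclusion

Up to factors depending on the array size, formula (2) gives the best one-bit Fisher information for every Gaussian covariance matrix. Matched Gaussian thresholds attain it, and the resulting error bounds are minimax at finite sample size. We have not determined the best dependence of the constants on $M$, or the minimax risk over $\mathcal C_\kappa$ when feedback is forbidden.

## Appendix A: Proof of Lemma 1

We use Prékopa's theorem [14]: a marginal of a log-concave function is log-concave.

Drop the subscript $S$. Changing the sign of a channel leaves $J$ unchanged, so we may assume that the event is $O=\{y\ge v\}$. Let $f$ be the density of $y$, let $\Omega=\Sigma^{-1}$, and put
$$P(v)=\int_{z\ge0}f(v+z)\,dz,\qquad p=P(v).$$
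The function $P$ is smooth, positive and log-concave. Let $\mu$ and $V$ be the mean and covariance of $y$ given $O$. Differentiation gives
$$\gamma:=-\nabla\log P=\Omega\mu,\qquad\Lambda:=-\nabla^2\log P=\Omega-\Omega V\Omega .$$
Hence $0\preceq\Lambda\preceq\Omega$. The Gaussian identity $\dot f=\frac12\operatorname{tr}(H\nabla^2f)$, which underlies Price's theorem [15], yields
$$\dot p/p=\tfrac12\big(\gamma^TH\gamma-\operatorname{tr}(H\Lambda)\big).\tag{6}$$

*Step 1: minimality bounds the curvature.* Fix $i$, and let $g(t)$ be the integral of $f$ over $\{y_j\ge v_j,\ j\ne i\}$ at $y_i=t$. This function is smooth, positive and log-concave, and
$$\gamma_i=g(v_i)/p>0,\qquad\Lambda_{ii}=\gamma_i^2+g'(v_i)/p .$$
If $g'(v_i)>0$, minimality and the tangent bound for $\log g$ give
$$p\le\int_{-\infty}^{v_i}g(t)\,dt\le\frac{g(v_i)^2}{g'(v_i)},$$
so that $g'(v_i)/p\le\gamma_i^2$. In all cases, therefore, $\Lambda_{ii}\le2\gamma_i^2$.

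Put $D=\operatorname{diag}(\gamma_i^{-2})$, $\Sigma'=\Sigma+D$ and $r^2=\gamma^T\Sigma\gamma=\mu^T\Omega\mu$. Then $\gamma^T\Sigma'\gamma=r^2+m$ and $\operatorname{tr}(\Lambda\Sigma')\le3m$. Writing $\Lambda$ as a sum of positive semidefinite rank-one matrices and applying (1) to (6),
$$|\dot p|/p\le\tfrac12(r^2+4m)\,\|H\|_{\Sigma'} .\tag{7}$$

*Step 2: the probability is small.* Log-concavity of $P$ gives, for $t\ge0$,
$$\Pr\{y_i-v_i\ge t\mid O\}=P(v+te_i)/P(v)\le e^{-\gamma_it}.$$
Thus $V_{ii}\le2/\gamma_i^2$ and $\operatorname{tr}(D^{-1}V)\le2m$.

Let $f_1$ be the density of $\mathcal N(\mu,(\Omega+D^{-1})^{-1})$. The Kullback–Leibler divergence of $f1_O/p$ from $f_1$ is nonnegative, so
$$\log p\le\mathbb E\Big[\log\frac f{f_1}\,\Big|\,O\Big]=\frac12\log\frac{\det D}{\det\Sigma'}-\frac{r^2}2+\frac12\operatorname{tr}(D^{-1}V).$$
Since $(\Sigma'^{-1})_{ii}\le1/D_{ii}$, we have $\det D/\det\Sigma'\le w(\Sigma')^2$. Therefore $p\le e^{m-r^2/2}w(\Sigma')$.

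Combining this with (7),
$$\dot p^{\,2}/p\le\tfrac14e^me^{-r^2/2}(r^2+4m)^2J(\Sigma',H).$$
The factor $e^{-r^2/2}(r^2+4m)^2$ is largest at $r=0$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $\Sigma$ have size $m$, and put $\Omega=\Sigma^{-1}$. Define the unit vectors $b_i=\Sigma^{-1/2}e_i/\sqrt{\Omega_{ii}}$ and the numbers $d_{ik}=(1-(b_i^Tb_k)^2)^{1/2}$, which lie in $(0,1]$ for $i\ne k$. Block inversion gives $\det\Sigma_{-k}=\Omega_{kk}\det\Sigma$ and $(\Sigma_{-k}^{-1})_{ii}=\Omega_{ii}d_{ik}^2$. Hence
$$w(\Sigma)=w(\Sigma_{-k})\prod_{i\ne k}d_{ik}\le w(\Sigma_{-k}).\tag{8}$$

The lemma is immediate for $m\le4$. By induction, it suffices to show that for $m\ge5$ and $H\ne0$,
$$J(\Sigma,H)\lesssim\sum_{k=1}^5J(\Sigma_{-k},H_{-k}).\tag{9}$$

Let $\bar H=\Sigma^{-1/2}H\Sigma^{-1/2}$. On pairs $(\xi,\eta)$ of vectors in the unit ball, consider the sixteen polynomials
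$$\xi^T\bar H\xi,\qquad b_k^T\xi\quad(k\le5),\qquad(b_j^T\eta)(b_k^T\xi)-(b_k^T\eta)(b_j^T\xi)\quad(j<k\le5).$$
Their maximum moduli are $\|\bar H\|_{\rm op}$, $1$ and $d_{jk}$, respectively. Normalize each to have maximum modulus one.

The set of 16-tuples of normalized polynomials of degree at most two is compact, and a product of nonzero polynomials is nonzero. The maximum modulus of the product is therefore at least a constant $c_m>0$. At a maximizer, every normalized factor has modulus at least $c_m$.

Fix such a point $(\xi,\eta)$ and set $t_k=b_k^T\eta/b_k^T\xi$. Then
$$|\xi^T\bar H\xi|\gtrsim\|H\|_\Sigma,\qquad|t_k|\lesssim1,\qquad|t_j-t_k|\gtrsim d_{jk}.$$

Let $\psi(t)=(\eta-t\xi)^T\bar H(\eta-t\xi)$. The vector $\Sigma^{-1/2}(\eta-t_k\xi)$ has zero $k$th coordinate, so (1) gives $|\psi(t_k)|\lesssim\|H_{-k}\|_{\Sigma_{-k}}$. The polynomial $\psi^2$ has degree four, and Lagrange interpolation at five nodes gives its leading coefficient:
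$$(\xi^T\bar H\xi)^2=\sum_{k=1}^5\frac{\psi(t_k)^2}{\prod_{j\le5,\,j\ne k}(t_k-t_j)} .$$
Consequently
$$\|H\|_\Sigma^2\lesssim\sum_{k=1}^5\frac{\|H_{-k}\|_{\Sigma_{-k}}^2}{\prod_{j\le5,\,j\ne k}d_{jk}} .$$
Multiplying by $w(\Sigma)$ and using (8) proves (9). ∎

## Appendix C: Proof of Lemma 3

We may add the entries of $D$ one at a time and bound each term of (2) separately. It is thus enough to prove
$$J(\Sigma+\delta e_1e_1^T,H)\lesssim G_\Sigma(H)$$
for $\delta\ge0$ and $\Sigma$ of size $m\le4$. The case $m=1$ is clear.

Let $T=\{2,\dots,m\}$ and $c=\Sigma_T^{-1}\Sigma_{T,1}$. Put $r=(1,-c^T)^T$ and $a_0=r^T\Sigma r$. For $a\ge a_0$, write $\Sigma(a)=\Sigma+(a-a_0)e_1e_1^T$, so that $a$ is the conditional variance of $y_1$ given $y_T$.

Let $\Pi$ be $\Sigma_T^{-1}$ padded with a zero first row and column. Then $\Sigma(a)^{-1}=\Pi+rr^T/a$ and $\det\Sigma(a)=a\det\Sigma_T$. With $u_i=c_i^2/\Pi_{ii}$, it follows that
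$$w(a):=w(\Sigma(a))=w(\Sigma_T)\prod_{i\in T}\Big(\frac a{a+u_i}\Big)^{1/2},\tag{10}$$
$$J(\Sigma(a),H)=w(a)\|H_T\|_{\Sigma_T}^2+\frac{w(a)}a\,\beta_1+\frac{w(a)}{a^2}\,\beta_2,\tag{11}$$
where $\beta_1=2r^TH\Pi Hr\ge0$ and $\beta_2=(r^THr)^2$.

The first term of (11) is at most $J(\Sigma_T,H_T)$. By (10), $w(a)/a^k$ is non-increasing whenever $k\ge|T|/2$. So the third term is at most $J(\Sigma,H)$, and the same holds for the second term if $|T|\le2$.

It remains to bound the second term when $T=\{2,3,4\}$. Label the channels so that $u:=u_4\le u_2,u_3$, and put $a_1=\max\{a_0,u\}$. For $a\ge a_0$ and $j=2,3$ we have $a+u_j\ge(a_1+u_j)/2$. Also $a_1/(a_1+u)\ge1/2$. Hence
$$\frac{w(a)}a=w(\Sigma_T)\sqrt{\frac a{a+u}}\,\frac1{\sqrt{(a+u_2)(a+u_3)}}\le2\sqrt2\,\frac{w(a_1)}{a_1}.$$
If $a_1=a_0$ we are done. Assume therefore that $u>a_0$. We must bound $w(u)\beta_1/u$.

Choose $f_2,f_3,f_4$ supported on $T$ and orthonormal for the inner product defined by $\Sigma$, with $f_2,f_3$ supported on $\{2,3\}$. Then $\Pi=\sum_lf_lf_l^T$, and each $f_l$ is $\Sigma$-orthogonal to $r$.

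Put $\rho=r/\sqrt u$. The fourth coordinates of $\rho$ and $f_4$ both have modulus $\sqrt{\Pi_{44}}$. We can thus choose the sign of $f_4$ so that $z=\rho+f_4$ is supported on $U=\{1,2,3\}$. Moreover, $z^T\Sigma z=a_0/u+1\le2$. Now
$$\rho^THf_l=z^THf_l-f_4^THf_l\quad(l=2,3),$$
$$2\rho^THf_4=z^THz-f_4^THf_4-\rho^TH\rho .$$
Applying (1) on the sub-arrays $U$ and $T$ gives
$$\frac{\beta_1}u=2\sum_l(\rho^THf_l)^2\lesssim\|H_U\|_{\Sigma_U}^2+\|H_T\|_{\Sigma_T}^2+\frac{\beta_2}{u^2}.\tag{12}$$

We already know that $w(u)\le w(\Sigma_T)$ and $w(u)\beta_2/u^2\le J(\Sigma,H)$. For the remaining term, note that the conditional variance of $y_1$ given $(y_2,y_3)$ under $\Sigma(a)$ is $a+u$. It at most doubles as $a$ goes from $a_0$ to $u$. By (8), and by (10) applied to the sub-array $U$,
$$w(u)\le w(\Sigma(u)_U)\le2w(\Sigma_U).$$
Multiplying (12) by $w(u)$ completes the proof. ∎

## Appendix D: Proof of Lemma 4 and Theorem 1(b)

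Until the final summation over $S$, all constants are absolute because $m\le4$.

Write $w=w(\Gamma_S)$ and $\zeta=\Gamma_S^{-1/2}y_S\sim\mathcal N(0,R)$. The spectrum of $R$ lies in $[1/4,4]$, and $\xi\sim\mathcal N(0,I)$ is independent of $\zeta$. Let $B$ have columns $s_ib_i$. Then $|\det B|=w$, and up to a null set,
$$x_S=s\iff\zeta-\xi\in B\,\mathbb R_+^m .$$

*Means.* We use a multivariate form of the familiar identity that dithering removes quantization bias (see, e.g., [5]). For a Schwartz function $\psi$, integrating once in each variable gives
$$\psi(\zeta)=\int_{z\ge0}(\mathcal D\psi)(\zeta-Bz)\,dz=\frac1w\,\mathbb E\Big[1\{x_S=s\}\frac{\mathcal D\psi(\xi)}{\phi(\xi)}\,\Big|\,\zeta\Big].$$
Thus (4) is unbiased for $\nu=\mathbb E\phi(\zeta)$ and $W=-\mathbb E\nabla^2\phi(\zeta)$. These are the value and the negative Hessian at zero of the $\mathcal N(0,I+R)$ density:
$$\nu=(2\pi)^{-m/2}\det(I+R)^{-1/2},\qquad W=\nu\,(I+R)^{-1}.\tag{13}$$

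*Second moments.* Let $b=\sum_is_ib_i$. Maximality gives $\|b-2s_ib_i\|\le\|b\|$, that is, $s_ib_i^Tb\ge1$. Since $\|b\|\le m$, every $z\ge0$ satisfies $\|Bz\|\ge\|z\|_1/m$. The density of $\zeta$ is at most a constant times $e^{-\|\zeta\|^2/8}$. Therefore
$$\Pr\{x_S=s\mid\xi\}\lesssim w\int_{z\ge0}\exp\Big(-\tfrac18\big(\|z\|_1/m-\|\xi\|\big)_+^2\Big)dz\lesssim w\,(1+\|\xi\|)^m .$$
The coefficients of $h_0$ and $h_2$ are bounded, because the $b_i$ are unit vectors. So if $h$ is $h_0$ or an entry of $h_2$,
$$w^{-2}\,\mathbb E\big[1\{x_S=s\}\,h(\xi)^2\big]\lesssim1/w .\tag{14}$$

*Proof of Lemma 4.* By (14), the mean squared error of $(\hat\nu,\hat W)$ is $O(1/(Nw))$. By (13), $\nu\ge(10\pi)^{-m/2}$ and the spectrum of $W/\nu$ lies in $[1/5,4/5]$. Both clipping operations are therefore Euclidean projections onto convex sets containing the true value, and cannot increase the error.

Write $\bar\nu$ for the clipped value of $\hat\nu$. Then
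$$\|\hat W/\bar\nu-W/\nu\|_F\le\big(\|\hat W-W\|_F+\|W/\nu\|_F\,|\bar\nu-\nu|\big)/\bar\nu .$$
Inversion is 25-Lipschitz in Frobenius norm on symmetric matrices with spectrum in $[1/5,4/5]$. Hence $\mathbb E\|Z^{-1}-I-R\|_F^2\lesssim1/(Nw)$, which is the claim. ∎

*Proof of Theorem 1(b).* Differentiating $R=\nu W^{-1}-I$ along $H$ gives
$$\|H_S\|_{\Gamma_S}=\|\dot R\|_F\lesssim|\dot\nu|+\|\dot W\|_F .$$
Each entry of $(\dot\nu,\dot W)$ has the form $w^{-1}\mathbb E_v[\dot p_{S,s}\,h(\xi)]$. Differentiation under the expectation is allowed because $|\dot p_{S,s}|$ is bounded, uniformly in $v$, by the mean modulus of the unquantized score.

The Cauchy–Schwarz inequality and (14) now give
$$w\,\|H_S\|_{\Gamma_S}^2\lesssim\mathbb E_v\,\iota(S,s)\le\mathbb E_vF_{\Sigma,v}(H).$$
The last step is again Cauchy–Schwarz, since $\{x_S=s\}$ is a union of full patterns. Summing over $S$ and using (3) completes the proof. ∎

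## Appendix E: Proof of Theorem 2

*Part (a).* Give families of symmetric matrices $(X^S)_{1\le|S|\le4}$ the Hilbert norm whose square is $\sum_Sw(\Gamma_S)\|X^S\|_{\Gamma_S}^2$. Problem (5) projects $(\tilde\Sigma^S)_S$ onto a closed convex set containing $(\Sigma_S)_S$. By Lemma 4,
$$\mathbb E\,G_\Gamma(\hat\Sigma-\Sigma)\le\sum_Sw(\Gamma_S)\,\mathbb E\|\tilde\Sigma^S-\Sigma_S\|_{\Gamma_S}^2\lesssim1/N .$$
Both $\hat\Sigma$ and $\Sigma$ lie in $\mathcal B(\Gamma)$, so $\|\hat\Sigma-\Sigma\|_\Gamma^2\le16M$. With $\Delta=\hat\theta-\theta$ we obtain $\mathbb E\,\Delta^TQ\Delta\lesssim1$. The matrix bound follows from $\Delta\Delta^T\preceq(\Delta^TQ\Delta)\,Q^{-1}$.

*Part (b).* We use Le Cam's two-point method [16] in the following form.

**Lemma 5.** *There is $c_0\in(0,1/2]$, depending only on $M$, with the following property. If $NG_\Gamma(H)+\|H\|_\Gamma^2\le c_0^2$, then under any scheme, the two error probabilities of any test of $\Gamma$ against $\Gamma+H$ sum to at least $1/8$.*

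*Proof.* The segment $\Gamma+\tau H$, $0\le\tau\le1$, lies in $\mathcal B(\Gamma)$. For every $v$, Cauchy–Schwarz, Theorem 1(a) and (3) give
$$\sum_s\Big(\sqrt{p_s(\Gamma+H)}-\sqrt{p_s(\Gamma)}\Big)^2\le\frac14\int_0^1F_{\Gamma+\tau H,v}(H)\,d\tau\lesssim\frac{c_0^2}N .$$
For small $c_0$, the affinity $\sum_s\sqrt{p_s(\Gamma)\,p_s(\Gamma+H)}$ is thus at least $1-1/(2N)$, uniformly in $v$.

Condition on the seed and sum over $x(N),x(N-1),\dots,x(1)$ in turn. Each threshold is fixed by the earlier bits, so the affinity of the two laws $P_0,P_1$ of the data is at least $(1-1/(2N))^N\ge1/2$. The sum of the error probabilities is at least
$$\int\min(dP_0,dP_1)\ge\tfrac12\Big(\int\sqrt{dP_0\,dP_1}\Big)^2\ge\tfrac18 .\qquad∎$$

For $a\ne0$, take $H$ with coordinate vector $c_0Q^{-1}a/(a^TQ^{-1}a)^{1/2}$. It satisfies the hypothesis of Lemma 5, and the two values of $a^T\theta$ differ by $c_0(a^TQ^{-1}a)^{1/2}$. Apply the lemma to the test that selects the value nearer to $a^T\hat\theta$. Under one of the two matrices, the estimation error is at least half this difference with probability at least $1/16$. This proves (b). ∎

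## Appendix F: Proof of Theorem 3

*Lower bound.* Let $u=M^{-1/2}(1,\dots,1)^T$, and take
$$\Gamma=I-(1-1/\kappa)uu^T,\qquad H=(\tau/\kappa)\,uu^T,\qquad0<\tau\le1 .$$
Both $\Gamma$ and $\Gamma+H$ belong to $\mathcal C_\kappa$, and $\|H\|_\Gamma=\tau$.

Every proper principal submatrix of $\Gamma$ has spectrum in $[1/M,1]$, so its term in (2) is $O(\tau^2\kappa^{-2})$. The full array appears in (2) only if $M\le4$. Since $\det\Gamma=1/\kappa$ and $(\Gamma^{-1})_{ii}\ge\kappa/M$, its weight is $O(\kappa^{-(M-1)/2})$. Hence $G_\Gamma(H)\lesssim\tau^2\kappa^{-\alpha}$.

Lemma 5 therefore applies with $\tau^2=c\min\{1,\kappa^\alpha/N\}$ for a small $c=c(M)$. Use the test that selects the nearer matrix in $\|\cdot\|_\Gamma$. Under one of the two matrices, $\|\hat\Sigma-\Sigma\|_\Gamma\ge\tau/2$ with probability at least $1/16$. Since $\Sigma\preceq2\Gamma$, this implies $\|\hat\Sigma-\Sigma\|_\Sigma\ge\tau/4$, and the lower bound follows.

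*Upper bound.* We first show that
$$\lambda I\preceq\Sigma\preceq2I\quad\Longrightarrow\quad G_\Sigma(H)\gtrsim\lambda^\alpha\|H\|_\Sigma^2 .\tag{15}$$
For $M\le4$, keep only the full array in (2). Bounding each diagonal entry of $\Sigma^{-1}$ by its largest eigenvalue gives $w(\Sigma)^2\ge(\lambda/2)^{M-1}$. For $M\ge5$, Lemma 3 gives
$$G_\Sigma(H)\gtrsim G_{\Sigma+I}(H)\gtrsim\|H\|_F^2\ge\lambda^2\|H\|_\Sigma^2,$$
because all principal submatrices of $\Sigma+I$ have spectrum in $[1,3]$. This proves (15).

The loss is at most one, so we may assume $N\ge C_M\kappa^\alpha$ with $C_M$ large. Then every $N_k\ge1$, $N_k\gtrsim2^{-\alpha(L-k)/2}N$, and $\sum_kN_k\le N$. The matrices $\Sigma_k=\Sigma+\delta_kI$ satisfy
$$2^{-k}I\preceq\Sigma_k\preceq2I\quad(k\le L),\qquad\Sigma_k/2\preceq\Sigma_{k+1}\preceq\Sigma_k\quad(k<L).$$

Let $\mathcal E_k$ be the event that $\|\Gamma_{j+1}-\Sigma_j\|_{\Sigma_j}\le1/2$ for all $j<k$. On this event $\Sigma_k\in\mathcal B(\Gamma_k)$. For $k=0$ this holds because $I\preceq\Sigma_0\preceq2I$. For $k\ge1$ we have $\Sigma_{k-1}/2\preceq\Gamma_k\preceq3\Sigma_{k-1}/2$, and hence $\Gamma_k/3\preceq\Sigma_k\preceq2\Gamma_k$.

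Stage $k$ uses new snapshots, so Theorem 2(a) applies conditionally on the earlier stages. Together with (3), it gives
$$\mathbb E\big[G_{\Sigma_k}(\Gamma_{k+1}-\Sigma_k)\,1_{\mathcal E_k}\big]\lesssim1/N_k .\tag{16}$$
By (15) and $2^L\le4\kappa$,
$$\mathbb E\big[\|\Gamma_{k+1}-\Sigma_k\|_{\Sigma_k}^2\,1_{\mathcal E_k}\big]\lesssim\frac{2^{k\alpha}}{N_k}\lesssim\frac{\kappa^\alpha}N\,2^{-\alpha(L-k)/2}.\tag{17}$$
Markov's inequality and summation over $k<L$ give $\Pr(\mathcal E_L^c)\lesssim\kappa^\alpha/N$. Adding (17) for $k=L$ bounds the truncated risk. The last assertion of the theorem is (16) with $k=L$ and $\mathcal E=\mathcal E_L$. ∎
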